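\documentclass[10pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eqtri}{\triangleq}
\newcommand{\bX}{\bm{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\len}[1]{\lVert#1\rVert}
\newcommand{\error}{\mathrm{P}_\mathrm{e}}

\title{A Short Proof of the Coding Theorem for the Smooth R\'enyi Entropy,
with a Deterministic Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuzuoka bounded the optimal exponential moment, with parameter $\lambda>0$, of
the codeword length of a binary prefix code that reproduces a discrete source
with error probability at most $\varepsilon\in[0,1)$. Both of his bounds are
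expressed by the $\varepsilon$-smooth R\'enyi entropy of order $1/(1+\lambda)$.
We give a short proof of this theorem with the same constants. It uses no
randomization, no optimal or nearly optimal smoothing, and no majorization. In
particular, the upper bound holds with a deterministic encoder. The one lemma
that we need also gives short proofs of Kuzuoka's asymptotic formulas for
general sources and for finite mixtures of i.i.d.\ sources.
\end{abstract}

\section{Introduction}
The smooth R\'enyi entropy $H_\alpha^\varepsilon(P)$ of Renner and Wolf
\cite{RW05} is defined by optimizing over the \emph{smoothings} of $P$, the
functions obtained from $P$ by deleting mass at most $\varepsilon$. Kuzuoka
\cite{K15} gave it an operational meaning for $0<\alpha<1$: it determines the
least exponential moment of the codeword length of a prefix code with error
probability at most $\varepsilon$, up to a factor that does not depend on the
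source.

His code is built from a nearly optimal smoothing, and the encoder imitates the
deletion of mass by discarding symbols at random. His deterministic variant and
his analysis of mixed sources rely on the exact optimizer, which Koga
\cite{Koga13} found by majorization. This suggests a question.

\smallskip\noindent
\emph{Can the coding theorem be proved without finding a good smoothing and
without imitating one?}
\smallskip

We show that it can, and that the resulting theorem is slightly stronger.

\subsection{Contributions}
Our main contribution is a short proof of the one-shot coding theorem
\cite[Theorems 1 and 2]{K15}, for all finite or countable alphabets, all
$\lambda>0$ and all $\varepsilon\in[0,1)$.

In the direct part (Theorem~\ref{thm:direct}), the code is read off from $P$.
Keep the most probable symbols until their mass reaches $1-\varepsilon$. Only the
last of them calls for randomization, since only part of its mass is needed. We
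let the decoder output this symbol whenever it receives the one-bit word used for
discarded symbols. The last symbol then needs no codeword of its own, and there is
nothing left to randomize. A pointwise inequality (Lemma~\ref{lem:threshold})
compares this single code with all smoothings at once. The converse part
(Theorem~\ref{thm:converse}) becomes one chain of inequalities when the sum is
taken over codewords instead of source symbols.

We then obtain the asymptotic results \cite[Theorems 3 and 4]{K15} from the same
lemma and the converse. The general formula (Theorem~\ref{thm:gen}) no longer
needs a diagonal argument. The formula for finite mixtures of i.i.d.\ sources
(Theorem~\ref{thm:mixture}) has the longest proof in \cite{K15}, consisting of
three lemmas and an analysis of Koga's optimizer on typical sets. Here it takes
two short paragraphs.

Our only outside tools are the inequalities of Kraft, H\"older and Markov, and
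the law of large numbers.

\subsection{Related Work}
The case $\varepsilon=0$ is due to Campbell \cite{Campbell65}, and we use both his
choice of codeword lengths and his application of H\"older's inequality. From
\cite{K15} we take the flag bit and the observation that the correctly decoded
mass is a smoothing. Our encoder is that of \cite[Proposition 1]{K15}, which
guarantees only an error probability $\varepsilon+\gamma$, with $\gamma>0$
depending on the source. The new points are the decoding of the one-bit word,
which removes $\gamma$, and the proof that this encoder already meets the bound
stated there for stochastic encoders.

Kuzuoka \cite{K20} extended the theorem to side information, with the same
constants and again with a stochastic encoder. Sakai and Tan \cite{ST20} gave
further one-shot bounds and higher-order expansions, which we do not reprove. The
instance of Lemma~\ref{lem:threshold} used in our direct part appears in their
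proof of \cite[Theorem 1]{ST20}, where it is deduced from Koga's formula. We prove
it directly, by the exchange argument familiar from the Neyman--Pearson lemma.

Codes without the prefix condition and lossy codes are treated in
\cite{SV18,SM18,SJ25}. Among these works, the closest to ours is that of Saito
and Matsushima \cite{SM18}. They use a different entropy-based quantity, analyze
their code by majorization, and pay an extra term for a deterministic encoder.
Their converse applies H\"older's inequality to the law of the decoder output,
much as ours does to the law of the codeword.

The quantity $R_\varepsilon(\bX)$ of Section~\ref{sec:gen} is the optimal
fixed-length coding rate \cite{SV96,Han03}. We claim no novelty for its equality
with the smooth R\'enyi entropy rate, which can also be derived from
\cite{RW05} and \cite{U10}. Its evaluation for mixtures follows the standard
information-spectrum argument \cite[Chapter 1]{Han03}.

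\subsection{Paper Organization}
Section~\ref{sec:entropy} contains the definition of the entropy and the lemma.
Sections~\ref{sec:oneshot} and \ref{sec:gen} state the one-shot and the
asymptotic theorems, and Section~\ref{sec:conclusion} offers closing comments.
Complete proofs follow in the appendices.

\section{Smooth R\'enyi Entropy}\label{sec:entropy}
Let $P$ be a distribution on a finite or countable set $\cX$. Symbols of
probability zero affect none of the quantities below, so we delete them.
Logarithms are natural unless a base is shown. For $\varepsilon\in[0,1)$, the set
of smoothings of $P$ is
\begin{align}
 \cB^\varepsilon(P)\eqtri\Bigl\{Q:\ 0\leq Q\leq P,\
 \sum_{x}Q(x)\geq1-\varepsilon\Bigr\}.
\end{align}
For $\alpha\in(0,1)$, following \cite{RW05}, put
\begin{align}
 r_\alpha^\varepsilon(P)\eqtri\inf_{Q\in\cB^\varepsilon(P)}\sum_xQ(x)^\alpha,
 \qquad
 H_\alpha^\varepsilon(P)\eqtri\frac{1}{1-\alpha}\log r_\alpha^\varepsilon(P).
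\end{align}
The function $u\mapsto u^\alpha$ is subadditive on $[0,\infty)$, and hence
\begin{align}
 r_\alpha^\varepsilon(P)\geq(1-\varepsilon)^\alpha.\label{eq:trivial}
\end{align}
We need only one other lower bound.

\begin{lemma}\label{lem:threshold}
Let $\alpha\in(0,1)$, $\varepsilon\in[0,1)$ and $t>0$. If $P\geq t$ on a set
$\cA\subseteq\cX$ and $P\leq t$ outside $\cA$, then
\begin{align}
 r_\alpha^\varepsilon(P)\geq\sum_{x\in\cA}P(x)^\alpha
 +\bigl(1-\varepsilon-P(\cA)\bigr)\,t^{\alpha-1}.
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:lemma}.

\section{One-Shot Coding Theorem}\label{sec:oneshot}
Let $X\sim P$. A code $\Phi=(\varphi,\psi,\cC)$ consists of a prefix-free set
$\cC\subset\{0,1\}^*$, a possibly stochastic encoder $\varphi\colon\cX\to\cC$, and
a decoder $\psi\colon\cC\to\cX$. As in \cite{K15}, decoders are deterministic;
this loses nothing, since maximum a posteriori decoding minimizes the error
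probability. Write $\len{c}$ for the number of bits in $c$, and
$\ell(X)\eqtri\len{\varphi(X)}\log2$. For $\lambda>0$, the two performance
criteria are
\begin{align}
 \error(\Phi)\eqtri\Pr\{\psi(\varphi(X))\neq X\},\qquad
 M_\lambda(\Phi)\eqtri\Ex\bigl[e^{\lambda\ell(X)}\bigr]
 =\Ex\bigl[2^{\lambda\len{\varphi(X)}}\bigr].
\end{align}

\begin{theorem}\label{thm:direct}
Let $\lambda>0$ and $\varepsilon\in[0,1)$. Some code $\Phi$ with a deterministic
encoder satisfies $\error(\Phi)\leq\varepsilon$ and
\begin{align}
 M_\lambda(\Phi)\leq
 2^{2\lambda}\exp\bigl\{\lambda H_{1/(1+\lambda)}^\varepsilon(P)\bigr\}
 +\varepsilon2^\lambda.\label{eq:direct}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $\lambda>0$ and $\varepsilon\in[0,1)$. Every code $\Phi$ with
$\error(\Phi)\leq\varepsilon$, whether its encoder is stochastic or not,
satisfies
\begin{align}
 M_\lambda(\Phi)\geq
 \exp\bigl\{\lambda H_{1/(1+\lambda)}^\varepsilon(P)\bigr\}.\label{eq:converse}
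\end{align}
\end{theorem}

These are Theorems 1 and 2 of \cite{K15}, except that the encoder in the first is
now deterministic. They are proved in Appendices~\ref{app:direct} and
\ref{app:converse}. We use Kraft's theorem in the following form
\cite[Section 5.2]{CT06}: a finite or countable family $(l_i)$ of nonnegative
integers is the family of word lengths of a binary prefix code if and only if
$\sum_i2^{-l_i}\leq1$.

\section{General Formula}\label{sec:gen}
A general source $\bX=\{X^n\}_{n\geq1}$ is an arbitrary sequence of random
variables, with $X^n$ taking values in $\cX^n$. Call a real number $E$
\emph{$\varepsilon$-achievable} if there are codes $\Phi_n$ for $X^n$ with
\begin{align}
 \limsup_{n\to\infty}\error(\Phi_n)\leq\varepsilon,\qquad
 \limsup_{n\to\infty}\frac1n\log M_\lambda(\Phi_n)\leq E,\label{eq:achievable}
\end{align}
and let $E_\lambda^\varepsilon(\bX)$ be the infimum of such $E$, with
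$\inf\emptyset=\infty$. The smooth R\'enyi entropy rate is
\begin{align}
 H_\alpha^\varepsilon(\bX)\eqtri\lim_{\delta\downarrow0}\limsup_{n\to\infty}
 \frac1nH_\alpha^{\varepsilon+\delta}(P_{X^n}).
\end{align}
The limit is also the supremum over $\delta\in(0,1-\varepsilon)$, because the set
of smoothings grows with $\delta$. We link these two quantities through
\begin{align}
 F_n(R)\eqtri\Pr\Bigl\{\frac1n\log\frac1{P_{X^n}(X^n)}\geq R\Bigr\},\qquad
 R_\varepsilon(\bX)\eqtri
 \inf\Bigl\{R:\limsup_{n\to\infty}F_n(R)\leq\varepsilon\Bigr\}.
\end{align}

\begin{theorem}\label{thm:gen}
For every general source, every $\lambda>0$ and every $\varepsilon\in[0,1)$,
\begin{align}
 E_\lambda^\varepsilon(\bX)=\lambda H_{1/(1+\lambda)}^\varepsilon(\bX)
 =\lambda R_\varepsilon(\bX),
\end{align}
where the common value may be infinite.
\end{theorem}

Next, let $P_1,\dots,P_m$ be distributions on $\cX$, numbered so that their
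Shannon entropies, which may be infinite, satisfy $H(P_1)\geq\dots\geq H(P_m)$.
Given positive weights $\pi_1,\dots,\pi_m$ with sum one, consider the mixture
\begin{align}
 P_{X^n}=\sum_{j=1}^m\pi_jP_j^n,\label{eq:mixture}
\end{align}
where $P_j^n$ is the $n$-fold product of $P_j$. Put $A_i\eqtri\sum_{j<i}\pi_j$ for
$1\leq i\leq m+1$.

\begin{theorem}\label{thm:mixture}
Let $\bX$ be the mixture \eqref{eq:mixture}, and let
$A_i\leq\varepsilon<A_{i+1}$. Then, for all $\alpha\in(0,1)$ and $\lambda>0$,
\begin{align}
 H_\alpha^\varepsilon(\bX)=H(P_i),\qquad
 E_\lambda^\varepsilon(\bX)=\lambda H(P_i).
\end{align}
\end{theorem}

The proofs are in Appendices~\ref{app:gen} and \ref{app:mixture}.

\section{Concluding Remarks}\label{sec:conclusion}
None of the four theorems requires solving the optimization that defines
$H_\alpha^\varepsilon$. An upper bound on the entropy needs just one smoothing,
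and every code supplies one. A lower bound must hold for all smoothings, and for
this subadditivity and the linear estimate $Q^\alpha\geq QP^{\alpha-1}$ are
enough. We do not claim that deterministic encoders are exactly optimal, only
that they satisfy \eqref{eq:direct}. Our arguments use $\alpha<1$ and say nothing
about larger orders.

\appendices

\section{Proof of Lemma~\ref{lem:threshold}}\label{app:lemma}
Let $Q\in\cB^\varepsilon(P)$. The function $g\eqtri P^{\alpha-1}-t^{\alpha-1}$ is
nonpositive on $\cA$ and nonnegative elsewhere. Since $0\leq Q\leq P$, at every
symbol we have
\begin{align}
 Q^\alpha\geq QP^{\alpha-1}=Qg+t^{\alpha-1}Q
 \geq\bm{1}_{\cA}Pg+t^{\alpha-1}Q.
\end{align}
Sum over $\cX$, noting that $\cA$ is finite, and use
$\sum_xQ(x)\geq1-\varepsilon$.\qed

\section{Proof of Theorem~\ref{thm:direct}}\label{app:direct}
From here on, $\alpha=1/(1+\lambda)$ and $r=r_\alpha^\varepsilon(P)$, so that
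\begin{align}
 \alpha\lambda=1-\alpha,\qquad
 \exp\{\lambda H_\alpha^\varepsilon(P)\}=r^{1+\lambda}.
\end{align}
Name the symbols $1,2,\dots$ in order of nonincreasing probability. Let $k$ be the
least index with $P(1)+\dots+P(k)\geq1-\varepsilon$. If there is none, then
$\varepsilon=0$ and we set $k=\infty$. Put
\begin{align}
 \cA\eqtri\{x:x<k\},\qquad s\eqtri\sum_{x\in\cA}P(x)^\alpha,\qquad
 \gamma\eqtri1-\varepsilon-P(\cA)\geq0.
\end{align}
We may assume $s<\infty$, since otherwise $\varepsilon=0$, $r=\infty$, and any
lossless prefix code will do.

By Kraft's theorem there is a prefix code $\{w(x)\}_{x\in\cA}$ with
$\len{w(x)}=\lceil\log_2(s/P(x)^\alpha)\rceil$. Encode each $x\in\cA$ as the bit
$0$ followed by $w(x)$, and every other symbol as the single bit $1$. Decode
$0w(x)$ as $x$, and \emph{decode $1$ as $k$}. (If $k=\infty$, the word $1$ is not
used.) Every symbol $x\leq k$ is recovered, so $\error(\Phi)\leq\varepsilon$.
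Moreover,
\begin{align}
 M_\lambda(\Phi)
 \leq\sum_{x\in\cA}P(x)\Bigl(\frac{4s}{P(x)^\alpha}\Bigr)^{\lambda}
 +\bigl(1-P(\cA)\bigr)2^\lambda
 =4^\lambda s^{1+\lambda}+(\gamma+\varepsilon)2^\lambda.\label{eq:cost}
\end{align}
Thus \eqref{eq:direct} follows from
\begin{align}
 s^{1+\lambda}+\gamma\leq r^{1+\lambda}.\label{eq:key}
\end{align}
For $k=1$ this is \eqref{eq:trivial}, and for $k=\infty$ we have $s=r$ and
$\gamma=0$. Otherwise, Lemma~\ref{lem:threshold} with $t=P(k)$ gives
$r\geq s+\gamma t^{\alpha-1}$. In particular $r\geq s\geq t^\alpha$, so
\begin{align}
 r^{1+\lambda}\geq r^\lambda s+r^\lambda\gamma t^{\alpha-1}
 \geq s^{1+\lambda}+\gamma t^{\alpha\lambda+\alpha-1}=s^{1+\lambda}+\gamma,
\end{align}
which is \eqref{eq:key}.\qed

\begin{remark}
For $1<k<\infty$, Lemma~\ref{lem:threshold} with $\varepsilon+\gamma$ in place of
$\varepsilon$ gives $s\leq r_\alpha^{\varepsilon+\gamma}(P)$. So \eqref{eq:cost}
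also yields the moment bound of \cite[Proposition 1]{K15}, with error probability
at most $\varepsilon$ instead of $\varepsilon+\gamma$.
\end{remark}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Let $p$ be the distribution of the codeword $C=\varphi(X)$. The function
$Q(x)\eqtri\Pr\{X=\psi(C)=x\}$ belongs to $\cB^\varepsilon(P)$ and satisfies
$Q(x)\leq\sum_{c:\psi(c)=x}p(c)$. By subadditivity of $u^\alpha$, and then by the
inequalities of H\"older and Kraft,
\begin{align}
 r\leq\sum_xQ(x)^\alpha\leq\sum_cp(c)^\alpha
 \leq\Bigl(\sum_cp(c)2^{\lambda\len{c}}\Bigr)^{\alpha}
 \Bigl(\sum_c2^{-\len{c}}\Bigr)^{1-\alpha}
 \leq M_\lambda(\Phi)^\alpha.
\end{align}
Raising to the power $1+\lambda$ gives \eqref{eq:converse}.\qed

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
We prove, from left to right, the three inequalities
\begin{align}
 \lambda R_\varepsilon(\bX)\leq\lambda H_\alpha^\varepsilon(\bX)
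 \leq E_\lambda^\varepsilon(\bX)\leq\lambda R_\varepsilon(\bX).
\end{align}
For real $R$, the set $\cA_n\eqtri\{x^n:P_{X^n}(x^n)>e^{-nR}\}$ has probability
$1-F_n(R)$ and at most $e^{nR}$ elements.

First, let $R<R_\varepsilon(\bX)$. For some $\delta>0$ we have
$F_n(R)\geq\varepsilon+2\delta$ for infinitely many $n$. For these $n$,
Lemma~\ref{lem:threshold} with $\cA=\cA_n$ and $t=e^{-nR}$ gives
\begin{align}
 r_\alpha^{\varepsilon+\delta}(P_{X^n})
 \geq\bigl(F_n(R)-\varepsilon-\delta\bigr)e^{n(1-\alpha)R}
 \geq\delta e^{n(1-\alpha)R}.
\end{align}
Hence $H_\alpha^\varepsilon(\bX)\geq R$.

Second, let the codes $\Phi_n$ satisfy \eqref{eq:achievable}, and let
$0<\delta<1-\varepsilon$. For large $n$ we have
$\error(\Phi_n)\leq\varepsilon+\delta$, so Theorem~\ref{thm:converse} gives
$\lambda H_\alpha^{\varepsilon+\delta}(P_{X^n})\leq\log M_\lambda(\Phi_n)$.
Dividing by $n$, taking the limit superior and letting $\delta\downarrow0$, we
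obtain $\lambda H_\alpha^\varepsilon(\bX)\leq E$.

Third, let $\limsup_nF_n(R)\leq\varepsilon$, which forces $R>0$. Give the elements
of $\cA_n$ distinct words of $\lceil nR/\log2\rceil$ bits, and send all other
sequences to any one word of that length. This code has error probability at most
$F_n(R)$ and moment at most $2^\lambda e^{\lambda nR}$. Hence $\lambda R$ is
$\varepsilon$-achievable.\qed

\section{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}
Fix $j$ and let $Y^n\sim P_j^n$. The ratio $L_n\eqtri P_{X^n}(Y^n)/P_j^n(Y^n)$ is
at least $\pi_j$ and has mean at most one. By Markov's inequality,
$\pi_j\leq L_n\leq n$ with probability at least $1-1/n$. The law of large numbers
for nonnegative variables, which allows an infinite mean, therefore gives
\begin{align}
 \frac1n\log\frac1{P_{X^n}(Y^n)}
 =\frac1n\log\frac1{P_j^n(Y^n)}-\frac1n\log L_n
 \longrightarrow H(P_j)\quad\text{in probability}.
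\end{align}

Now average over $j$ with the weights $\pi_j$. If $R<H(P_i)$, the components
$j\leq i$ give $\liminf_nF_n(R)\geq A_{i+1}>\varepsilon$. If $R>H(P_i)$, the
contribution of the components $j\geq i$ tends to zero, so
$\limsup_nF_n(R)\leq A_i\leq\varepsilon$. Thus $R_\varepsilon(\bX)=H(P_i)$. Since
every $\alpha\in(0,1)$ equals $1/(1+\lambda)$ for some $\lambda>0$, both claims
follow from Theorem~\ref{thm:gen}.\qed

\begin{thebibliography}{99}

\bibitem{RW05}
R.~Renner and S.~Wolf, ``Simple and tight bounds for information reconciliation
and privacy amplification,'' in \emph{Advances in Cryptology (ASIACRYPT 2005)},
pp.~199--216.

\bibitem{K15}
S.~Kuzuoka, ``On the smooth R\'enyi entropy and variable-length source coding
allowing errors,'' arXiv:1512.06499, 2015.

\bibitem{Koga13}
H.~Koga, ``Characterization of the smooth R\'enyi entropy using majorization,''
in \emph{Proc. IEEE Information Theory Workshop}, 2013.

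\bibitem{Campbell65}
L.~L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Information and
Control}, vol.~8, no.~4, pp.~423--429, 1965.

\bibitem{K20}
S.~Kuzuoka, ``On the conditional smooth R\'enyi entropy and its applications in
guessing and source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3,
pp.~1674--1690, 2020.

\bibitem{ST20}
Y.~Sakai and V.~Y.~F. Tan, ``Asymptotic expansions of smooth R\'enyi entropies
and their applications,'' arXiv:2003.05545, 2020.

\bibitem{SV18}
I.~Sason and S.~Verd\'u, ``Improved bounds on lossless source coding and guessing
moments via R\'enyi measures,'' arXiv:1801.01265, 2018.

\bibitem{SM18}
S.~Saito and T.~Matsushima, ``Cumulant generating function of codeword lengths in
variable-length lossy compression allowing positive excess distortion
probability,'' arXiv:1801.02496, 2018.

\bibitem{SJ25}
S.~Saito and H.~Joudeh, ``Soft guessing under logarithmic loss allowing errors
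and variable-length source coding,'' arXiv:2510.09015, 2025.

\bibitem{SV96}
Y.~Steinberg and S.~Verd\'u, ``Simulation of random processes and rate-distortion
theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~63--86, 1996.

\bibitem{Han03}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer,
2003.

\bibitem{U10}
T.~Uyematsu, ``A new unified method for fixed-length source coding problems of
general sources,'' \emph{IEICE Trans. Fundamentals}, vol.~E93-A, no.~11,
pp.~1868--1877, 2010.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\end{thebibliography}
\end{document}
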